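# Regularized Learning Can Miss Its Ground State Until the Learning Rate Is Exponentially Small

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small the learning rate $\eta$ of discounted exponential weights must be before play concentrates on the ground state identified by Azizian et al. [1]. Given any bounded, centered, non-degenerate law of i.i.d. additive gradient noise, we construct $N$-player polymatrix games with two actions per player and uniformly bounded payoffs. For every sufficiently small fixed regularization weight and all large $N$, their mean dynamics have only three internally chain transitive sets: two hyperbolic sinks and a saddle. One sink is the ground state, by an energy margin independent of $N$. Yet play concentrates exponentially on the *other* sink whenever $2^{-N/50}\le\eta\le c/\log N$. The ground state does take over when $\eta\le 2^{-N/7}$. These conclusions persist under $C^1$ perturbations of the payoff gradients whose size is independent of $N$. Thus, even for robustly bistable games, the Boltzmann–Gibbs law admits no general version valid at polynomially small learning rates.

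## 1 Introduction

*How small must the learning rate be for regularized learning to select its ground state? What do the players select until then?*

Azizian, Cauvin, Iutzeler, Malick and Mertikopoulos [1] showed that discounted exponential weights with noisy feedback obeys a Boltzmann–Gibbs law. If there are finitely many metastable components, with finite transition costs between them, each component has an energy. For small enough $\eta$, play concentrates on those of least energy, the *ground state*.

To use this as a prediction, one needs to know what "small enough" means. A polynomial answer is plausible. For an exact Gibbs density on a cube, with a Lipschitz potential, a volume comparison shows that a polynomially small temperature resolves any fixed energy gap. One might expect the same for games, at least when there are few components and all of them are hyperbolic.

**Our contributions.** We show that this expectation is false. We fix an i.i.d. additive noise law and a small regularization weight, and let the number of players $N$ grow. The games we construct have the following properties (cf. Theorems 1–3).

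1. **A simple landscape.** They satisfy the assumptions of [1], with two sinks $A,B$ and one saddle. The ground state is $B$, and the energy gap is bounded below uniformly in $N$.
2. **Selection of the other equilibrium.** For $2^{-N/50}\le\eta\le c/\log N$, play concentrates on $A$ in the long run, from every initialization. For $\eta\le2^{-N/7}$, it concentrates on $B$.
3. **Doubly exponential waiting.** Starting from $A$, play remains concentrated there for $\exp(2^{N/51})$ stages at every constant learning rate $\eta\le c/\log N$.
4. **Robustness.** All of this holds on a ball of games whose radius does not depend on $N$.

The reason is that lingering at an unstable state costs no action, although it does cost probability. In our games, the cheap route from $A$ to $B$ requires lingering for an exponentially long time.

**Related work.** The energies of [1] come from Freidlin–Wentzell theory [2], whose limit theorems hold for a fixed system. For non-reversible diffusions, Bouchet and Reygner [3] derived a transition-rate prefactor containing the exponential of an integral along the optimal path. This suggests that long optimal paths can matter. The closest phenomenon we know of is the saddle avoidance studied by Maier and Stein [4] and Börner et al. [5]. In the planar fast–slow examples of [5], transitions at finite noise stray from the optimal path, while their rate still follows the predicted exponential scaling. Here the selected equilibrium itself changes. We know of no earlier bound on the threshold learning rate in terms of the size of the game.

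Anagnostides et al. [6] prove exponential and doubly exponential lower bounds on the time that follow-the-regularized-leader dynamics and their variants need to approach equilibrium. Our Theorem 2 concerns the distribution after arbitrarily long times, so it is not a statement about slow mixing.

The construction borrows several ideas. The mean dynamics of binary polymatrix games are Hopfield networks, in which counters and exponentially long orbits are known [7, 8]. Our counter uses handshaking, as in asynchronous circuits [9]. The fact that a bistable element can be left undecided for arbitrarily long is classical [10]. Our escape estimate adapts the coupling argument of Jin et al. [11].

## 2 Problem setup and standing assumptions

**2.1. Games.** Each player $i=1,\dots,N$ has actions $\{0,1\}$, and $x_i\in[0,1]$ is the weight on action 1. Payoffs are $C^2$ in $x$. The *gain* $G_i(x)=v_{i1}(x)-v_{i0}(x)$ is the difference between the two entries of the player's payoff gradient. If each $G_i$ is affine and independent of $x_i$, the payoffs $x_iG_i(x)$ define a finite polymatrix game with these gains.

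A game with gains $G$ is *$\rho$-close* to one with gains $G^0$ if
$$|G_i-G_i^0|+\sum\nolimits_j|\partial_j(G_i-G_i^0)|\le\rho\quad\text{on }[0,1]^N,\text{ for every }i.$$
The perturbation may create interactions between any players. Throughout, $\|\cdot\|$ denotes the sup norm or its operator norm.

**2.2. The learning process.** The players run
$$y_{n+1}=y_n+\eta(\hat v_n-\lambda y_n),\qquad x_n=\operatorname{softmax}(y_n).$$

**Assumption.** The errors in the entries of $\hat v_n$ are independent copies of one bounded, centered, non-constant random variable.

This implies Assumption 1 of [1]. Define the *scores* $w_i=\lambda(y_{i1}-y_{i0})$, and put $\varepsilon=\eta\lambda$ and $s(z)=(1+e^{-z})^{-1}$. Then $x_i=s(w_i/\lambda)$ and
$$w_{n+1}=w_n+\varepsilon\big(F(w_n)+U_n\big),\qquad F(w)=G(x)-w.\tag{REW}$$
The $U_{i,n}$ are i.i.d. and centered, with $|U_{i,n}|\le R$ and variance $\sigma^2>0$. In the time $t=\varepsilon n$, the mean dynamics on $\mathbb R^N$ are
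$$\dot w=F(w).\tag{MD}$$

**2.3. Costs and energies.** Let $\psi$ be the Cramér transform of $U_{i,n}$. Between rest points, the quasi-potential of [1] is
$$P(w,w')=\lambda^{-1}\inf\int\sum\nolimits_i\psi(h_i(t))\,dt,$$
where the infimum is over controls $h$ that steer $\dot w=F(w)+h$ from $w$ to $w'$. We have
$$\psi(h)\ge h^2/(2R^2)\ \text{ for all }h,\qquad \psi(h)\le h^2/\sigma^2\ \text{ for }|h|\le\sigma^2/R.\tag{1}$$
The first bound follows from Hoeffding's lemma. For the second, the density $1+hU/\sigma^2$ gives mean $h$ and relative entropy at most $h^2/\sigma^2$.

A compact invariant set is *internally chain transitive* (ICT) if the flow restricted to it has no proper attractor. Every rest point belongs to a metastable component by definition. Every metastable component is ICT by [1, Theorems E.1–E.2], which require no finiteness assumption. When there are finitely many components, the *energy* of a component is the least total $P$-cost of a spanning tree directed toward it.

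## 3 The construction

We build the game as an analog circuit with four parts:

- A *latch* stores the outcome, $A$ or $B$.
- An *eraser* resets the latch to $A$ when noise raises its score by about $\beta$.
- A *starter* disturbs a bistable *arbiter* when noise raises its score by about $\alpha\ll\beta$. If the arbiter tips over, a *brake* returns it to rest.
- A *timer* runs while the arbiter is away from rest. After an exponentially long time, it sets the latch to $B$.

A well-tuned disturbance leaves the arbiter undecided until the timer expires. Hence going from $A$ to $B$ costs order $\alpha^2$, whereas returning costs order $\beta^2$. Under noise, however, the arbiter almost always decides too early.

**3.1. Constants.** Let $M=3000$, $L=100M$ and $K=500/\sigma^2$. Choose $\beta>0$ and then $\alpha>0$ so that
$$\beta\le\min\Big\{\frac1{200},\frac{\sigma^2}{8R}\Big\},\quad 4K\beta^2\le\frac{(1/40)^2}{128R^2},\quad \alpha\le\frac\beta{40},\quad 4K\alpha^2\le\frac{(\beta/8)^2}{128R^2}.\tag{2}$$
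Put $\gamma=s(-\alpha/(2\lambda))$ and $\rho=\lambda^4$. We take $\lambda\le\alpha$ small enough that $L\gamma\le\lambda^4$, and smaller than the absolute constants required below.

A *signal* is a quantity $x_i$ or $1-x_i$. It is *off* if it is at most $\gamma$, and *on* if it is at least $1-\gamma$. Thus $x_i$ is off when $w_i\le-\alpha/2$ and on when $w_i\ge\alpha/2$. We use a player's name for its signal $x_i$.

**3.2. Units.** There are three kinds.

A *trigger* is a player with constant gain. The starter $\xi$ has gain $-\alpha$, and the eraser $\xi'$ has gain $-\beta$.

A *gate* is a single player, whose gain we call its *drive*. The gate $\mathrm{AND}(z_1,\dots,z_j)$ has drive $2-M\sum_i(1-z_i)$.

A *flag* $f$ consists of two *twins* $f^1,f^2$ and two *readouts* $f^\uparrow,f^\downarrow$. It has one set signal and one or two reset signals, and its drive is
$$g_f=4f^1-2+4\,(\text{set})-8\sum(\text{resets}).$$
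The gains of $f^2$, $f^\uparrow$ and $f^\downarrow$ are $\kappa_fg_f$, $g_f-1$ and $-g_f-1$. The gain of $f^1$ is $\kappa_fg_f$ with $f^1$ replaced by $f^2$. We take $\kappa_f=2M$ for the arbiter and $\kappa_f=1$ for every other flag.

**3.3. Wiring.** Let $m=\lfloor(N-32)/22\rfloor$. The flags are as follows, with $1\le k\le m$.

| Flag | Set | Resets |
|---|---|---|
| arbiter $\mathsf a$ | $\xi$ | $\mathsf b^\uparrow,\ \ell^\uparrow$ |
| brake $\mathsf b$ | $\mathsf a^\uparrow$ | $\mathsf a^\downarrow$ |
| latch $\ell$ | $\mathsf d_m$ | $\xi'$ |
| $\mathsf p_k$ | $\mathsf d_{k-1}$ | $1-\mathsf e_k$ |
| $\mathsf q_k$ | $\mathsf c_{k-1}$ | $1-\mathsf p_k^\uparrow$ |

The letters $\mathsf c,\mathsf d,\mathsf e$ stand for "clear", "done" and "enable". Set $\mathsf e_m=1-\mathsf a^\downarrow$ and
$$\mathsf c_0=\mathrm{AND}(1-\mathsf e_0),\qquad \mathsf d_0=\mathrm{AND}(\mathsf e_0),$$
$$\mathsf c_k=\mathrm{AND}(\mathsf c_{k-1},\mathsf p_k^\downarrow,\mathsf q_k^\downarrow),\qquad \mathsf d_k=\mathrm{AND}(\mathsf d_{k-1},\mathsf q_k^\uparrow).$$
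Finally, $\mathsf e_{k-1}$ is the gate with drive $2-8(1-\mathsf e_k)-4\mathsf p_k^\uparrow+4\mathsf q_k^\uparrow$.

Level $0$ of the timer consists of $\mathsf c_0,\mathsf d_0$. Level $k$ consists of $\mathsf p_k,\mathsf q_k,\mathsf c_k,\mathsf d_k,\mathsf e_{k-1}$. It runs the lower levels, clears them, and runs them again.

This uses $11m+16\le N/2$ players. All remaining players receive the same gain as $\ell^\uparrow$ and count as latch players. Call the resulting polymatrix game $\Gamma_N$, and its gains $G^0$. Each payoff depends on at most four opponents, and
$$|G_i^0|+\sum\nolimits_j|\partial_jG^0_i|\le L-1.$$

Let $A^*$ be the pure profile in which exactly the gates $\mathsf c_k$ and the readouts $f^\downarrow$ play 1. Obtain $B^*$ by switching every latch player. Substitution shows that both are strict Nash equilibria of $\Gamma_N$, with all gains at least $\alpha$ in modulus. They differ for at least half of the players. Write
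$$\mathcal U_A=\{w:\|x-A^*\|\le\gamma\},\qquad \mathcal U_B=\{w:\|x-B^*\|\le\gamma\}.$$

## 4 Main results

Fix the noise law, and hence the games $\Gamma_N$. There is $\lambda_0>0$ such that, for each $\lambda\in(0,\lambda_0]$, there are $c>0$ and $N_0$ with the following property. *Theorems 1–3 hold for every $N\ge N_0$ and every game that is $\lambda^4$-close to $\Gamma_N$.*

**Theorem 1.** *The dynamics (MD) have exactly three ICT sets: sinks $A\in\operatorname{int}\mathcal U_A$ and $B\in\operatorname{int}\mathcal U_B$, and a saddle $S$. At each of them, every eigenvalue has real part at least $1/2$ in modulus. These points are the metastable components, all transition costs between them are finite, and*
$$\min\{E_A,E_S\}\ge E_B+c.$$

The results of [1] therefore apply, and they predict $B$. Our main result locates the learning rate at which that prediction becomes correct, up to a constant factor in the exponent.

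**Theorem 2.** *From every initial score vector, and for all sufficiently large $n$:*

*(a) if $2^{-N/50}\le\eta\le c/\log N$, then $\mathbb P(w_n\in\mathcal U_A)\ge1-e^{-c/\eta}$;*

*(b) if $\eta\le2^{-N/7}$, then $\mathbb P(w_n\in\mathcal U_B)\ge1-e^{-c/\eta}$.*

Averaging over $n$ gives the same bounds for the lower limit of the mean occupation measure. So any version of [1, Theorem 5] that assigns mass at least $1/2$ to a small neighborhood of the ground state for all $\eta\le\eta_0$ must have $\eta_0<2^{-N/50}$ on these games.

Learning rates this small also make transitions extremely slow.

**Theorem 3.** *If $w_0=A$, then $\mathbb P(w_n\in\mathcal U_A)\ge1-e^{-c/\eta}$ for every $\eta\le c/\log N$ and every $n\le\exp(2^{N/51})$.*

These are worst-case results for non-potential games. We do not prove that an exponentially small learning rate suffices in every robustly bistable game, and we leave the threshold for potential games open.

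## A Deterministic analysis of the circuit

In all appendices, $C$ denotes constants that depend only on the noise law and on $\lambda$. The *box* is $\{\|w\|\le L+R+1\}$. Both (MD) and (REW) enter it within a deterministic time and never leave.

**A.1. Approximate orbits.** A continuous path in the box is a *$\delta$-orbit* if, for all $t'<t$ in its domain,
$$\Big\|w(t)-e^{t'-t}w(t')-\int_{t'}^te^{u-t}G^0(x(u))\,du\Big\|\le\delta.\tag{3}$$
We call it *coarse*, *medium* or *fine* when $\delta=1/40$, $\beta/8$ or $\lambda/16$, respectively. Solutions of (MD) in the box are $\rho$-orbits, hence fine.

For each flag or gate with drive $g$, define its *potential* $\varphi$ by
$$\dot\varphi=g(x(t))-\varphi,$$
with $\varphi=g$ at the initial time. If the path has an infinite past, take the bounded solution. In either case, $\varphi$ stays in the range of $g$.

The *nominal scores* are $\varphi$ for a gate, $\kappa_f\varphi_f$ for the twins of $f$, $\varphi_f-1$ for $f^\uparrow$ and its copies, and $-\varphi_f-1$ for $f^\downarrow$. Those of the triggers are $-\alpha$ and $-\beta$.

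**Lemma A.1.** *For each of the three tolerances, every score on a $\delta$-orbit is within $4\delta$ of its nominal value after a warm-up time $t_{\rm w}\le C$. With an infinite past, this holds at all times.*

*Proof.* Let $t_0$ be the initial time. Except for first twins, the nominal score $\nu_i$ solves $\dot\nu_i=G_i^0-\nu_i$. So (3) gives $|w_i-\nu_i|\le\delta+Ce^{t_0-t}$.

For twins, put $D=w_{f^1}-w_{f^2}$. The difference of their gains is $-4\kappa_f(f^1-f^2)$, whose sign is opposite to that of $D$. Apply (3) from the last zero of $D$, or from $t_0$ if there is none. This gives $|D|\le2\delta+Ce^{t_0-t}$. ∎

A *run* is a coarse orbit after warm-up, together with its potentials. After warm-up, $\xi'$ is off on a medium orbit, and both triggers are off on a fine orbit.

In a run, scores are within $1/10$ of their nominal values. Hence:

- gates and twins are on if $\varphi\ge1/4$, and off if $\varphi\le-1/4$;
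- $f^\uparrow$ is on if $\varphi_f\ge5/4$, and off if $\varphi_f\le3/4$;
- $f^\downarrow$ is on if $\varphi_f\le-5/4$, and off if $\varphi_f\ge-3/4$.

A flag is *high* if $\varphi_f\ge1/2$ and *low* if $\varphi_f\le-1/2$. A unit is *pushed up* if its drive is at least $1.9$, and *pushed down* if its drive is at most $-1.9$. Put $\tau=11$. The drives give four rules.

**(R1)** After being pushed up for time $\tau$, a unit has $\varphi\ge3/2$ for as long as the push lasts. The symmetric statement holds for a downward push. This uses $|\varphi|\le3M$.

**(R2)** A flag is pushed down if a reset is on, or if it is low and its set is off. In particular, a low flag stays low while its set is off.

**(R3)** While its resets are off, a flag is pushed up if it is high or its set is on. In particular, a high flag stays high while its resets are off.

**(R4)** An AND gate is pushed up if all its inputs are on, and down if one is off. The gate $\mathsf e_{k-1}$ is pushed up if $\mathsf e_k$ is on and either $\mathsf p_k^\uparrow$ is off or $\mathsf q_k^\uparrow$ is on. It is pushed down if $\mathsf e_k$ is off, or if $\mathsf p_k^\uparrow$ is on and $\mathsf q_k^\uparrow$ is off.

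AND gates also remember their recent inputs. If the run covers $[t-6,t]$, each input $z$ satisfies $2-\varphi(t)\ge Me^{-6}\int_{t-6}^t(1-z)$. Therefore
$$\text{the gate is not off at }t\quad\Longrightarrow\quad\int_{t-6}^t(1-z)<\tfrac13.\tag{4}$$
In particular, every unit subinterval of $[t-6,t]$ then contains a time at which $z$ is not off.

**A.2. The timer.** Part (c) of the next lemma holds however the enable signal behaves.

**Lemma A.2.** *Consider a run on $[0,T]$, and let $0\le k\le m$. Intersect all intervals below with $[0,T]$.*

*(a) If $\mathsf e_k$ is off on $[t,t']$, then the players of levels $0,\dots,k$ are on or off as in $A^*$ on $[t+(2k+1)\tau,t']$.*

*(b) If $\mathsf e_k$ is on on $[t,t']$, then $\mathsf d_k$ is on on $[t+\Theta_k,t']$, where $\Theta_k\le C2^k$.*

*(c) If $\mathsf c_k$ is not off at a time $t\ge7(k+1)$, then $\mathsf d_k$ is off on $[t-1,t+2^k+4)$.*

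*Proof.* Each part is proved by induction on $k$. For (a) and (b), the case $k=0$ follows from (R1) and (R4).

(a) After time $\tau$, the flag $\mathsf p_k$ has settled and $\mathsf e_{k-1}$ is off. After a further $(2k-1)\tau$, the flag $\mathsf q_k$ and all lower levels have settled. One more $\tau$ settles $\mathsf c_k$ and $\mathsf d_k$.

(b) The reset of $\mathsf p_k$ is off throughout. Until $\mathsf p_k$ is high, $\mathsf e_{k-1}$ is pushed up. By induction and (R3), $\mathsf p_k$ is therefore high by time $t+\Theta_{k-1}+2\tau$. After another $\tau$, the signal $\mathsf p_k^\uparrow$ is on and remains on.

From then on, the reset of $\mathsf q_k$ is off. Until $\mathsf q_k$ is high, $\mathsf e_{k-1}$ is pushed down. By (a) and (R3), $\mathsf q_k$ is high within a further $(2k+1)\tau$. Then $\mathsf q_k^\uparrow$, $\mathsf e_{k-1}$, $\mathsf d_{k-1}$ and $\mathsf d_k$ turn on in succession and remain on. We may thus take $\Theta_k=2\Theta_{k-1}+(2k+7)\tau$, which is $O(2^k)$.

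(c) Let $k=0$, and suppose that $\mathsf d_0$ is not off at some $t'\in[t-1,t+5)$. The windows in (4) for $\mathsf c_0$ and $\mathsf d_0$ share a unit interval. On it, both $\mathsf e_0$ and $1-\mathsf e_0$ have integral below $1/3$, which is impossible.

Let $k\ge1$ and $H=2^{k-1}+4$. By (4), there are times $t_c,t_p\in[t-4,t-3]$ and $t_q\in[t-3,t-2]$ such that
$$\mathsf c_{k-1}\text{ is not off at }t_c,\qquad \varphi_{\mathsf p_k}(t_p)<-\tfrac34,\qquad \varphi_{\mathsf q_k}(t_q)<-\tfrac34.$$
By induction, $\mathsf d_{k-1}$ is off on $[t-4,t-4+H)$. So $\mathsf p_k$ stays low from $t_p$ until $t-4+H$, and $\mathsf q_k$ is pushed down during that time.

Let $t_*$ be the first time after $t_q$ at which $\varphi_{\mathsf q_k}=-1/2$, with $t_*=\infty$ if there is none. Then $t_*\ge t-4+H$. The signal $\mathsf q_k^\uparrow$ is off on $[t-2,t_*]$, so (4) shows that $\mathsf d_k$ is off on $[t-1,t_*]$.

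If $t_*<\infty$, then $\dot\varphi_{\mathsf q_k}(t_*)\ge0$, so $\mathsf c_{k-1}$ is not off at $t_*$ by (R2). By induction, $\mathsf d_{k-1}$ is off on $[t_*-1,t_*+H)$. By (4), $\mathsf d_k$ is off on $[t_*,t_*+H)$. Finally, $t_*+H\ge t+2^k+4$. ∎

**A.3. The arbiter.** A state is *idle* if all non-latch players are on or off as in $A^*$. A run is *undecided* when $\mathsf a$ is neither high nor low, and neither $\mathsf b$ nor $\ell$ is high. At an idle time, $\mathsf a$ is low, so the run is not undecided.

**Lemma A.3.** *Consider a run with both triggers off.*

*(a) If it is not undecided at time $t$, it is idle from time $t+Cm$ on.*

*(b) It is idle at all times that are at least $C2^m$ after its start.*

*Proof.* (a) There are four cases.

- If $\mathsf a$ is low, it stays low.
- If $\ell$ is high, it stays high, and $\mathsf a$ is low within $2\tau$.
- If $\mathsf b$ is high, it is pushed up until $\mathsf a$ is low. This takes at most $2\tau$.
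- If $\mathsf a$ is high, it is pushed up until $\mathsf b$ or $\ell$ is high. This takes at most $2\tau$.

In every case, $\mathsf a$ is low from $t+4\tau$ on. After another $\tau$, the signal $\mathsf a^\downarrow$ is on. Then $\mathsf b$ is pushed down and Lemma A.2(a) applies.

(b) While the run is undecided, $\mathsf e_m$ is on. By Lemma A.2(b), this cannot last for time $\Theta_m+\tau$ without making $\ell$ high. Now apply (a). ∎

**Lemma A.4.** *On a fine orbit after warm-up, suppose that the set and resets of $f$ are off and $|\varphi_f|<1/2$ throughout $[t,t+3]$. Then both twins of $f$ have scores in $[-\lambda,\lambda]$ at time $t$.*

*Proof.* Otherwise $\kappa_f|\varphi_f(t)|>3\lambda/4$ by Lemma A.1. Suppose that $\varphi_f(t)>0$, the other case being symmetric. While $3\lambda/(4\kappa_f)\le\varphi_f\le1/2$, we have $w_{f^1}\ge\max\{\lambda/2,2\varphi_f/3\}$. Treating $\varphi_f\le1/4$ and $\varphi_f\ge1/4$ separately gives
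$$\dot\varphi_f\ge2\tanh\big(w_{f^1}/(2\lambda)\big)-\varphi_f-16\gamma\ge\tfrac15.$$
So $f$ becomes high before $t+3$, a contradiction. ∎

A *kick of size $\theta$* on a trigger is a control that equals $\theta$ in that coordinate for 12 time units and vanishes otherwise.

**Lemma A.5.** *There is $T_1\le C2^m$ with the following property. From each state in the box, some kick on $\xi$ of size at most $4\alpha$ leads at time $T_1$ to a state in $\mathcal U_B$ with $w_{\ell^\uparrow}\ge0.4$.*

*Proof.* Let $T_0$ be $t_{\rm w}$ plus the time in Lemma A.3(b). Start a kick of size $\theta\in[0,4\alpha]$ at time $T_0$. The resulting path is a medium orbit, and it is fine before and after the kick. It is therefore idle at $T_0$ and from $T_0'=2T_0+12$ on. Its potentials depend continuously on $\theta$.

Suppose that, for every $\theta$, the latch is never high on $[T_0,T_0']$. Let $Z$ be the closed set of $\theta$ for which $\mathsf a$ is high somewhere on this interval. Clearly $0\notin Z$. For $\theta=4\alpha$, we have $\dot w_\xi\ge3\alpha-\rho-w_\xi$ during the kick. So $\xi$ is on for its last $\tau$ time units.

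Until $\mathsf a$ first becomes high, $\mathsf a^\uparrow$ is off and $\mathsf b$ stays low. Both resets of $\mathsf a$ are thus off up to and including that time. By (R3), it follows that $4\alpha\in Z$. It also follows that, for $\theta\in Z$, the potential $\varphi_{\mathsf a}$ crosses $1/2$ with positive speed. This happens before $T_0'$, when the state is idle. Hence $Z$ is also open, which contradicts the connectedness of $[0,4\alpha]$.

So some kick makes $\ell$ high by time $T_0'$. Since $\xi'$ is off, $\varphi_\ell\ge3/2$ at $T_1=T_0'+\tau$. ∎

## B Phase portrait and energies

*Proof of Theorem 1.*

**Step 1: The sinks.** On the convex set $\mathcal U_A$, the map $w\mapsto G(x)$ has Lipschitz constant at most $L\gamma/\lambda\le1/2$. It maps $\mathcal U_A$ into its interior, because $\|G(x)-G^0(A^*)\|\le2\lambda^4$. So $\mathcal U_A$ is forward invariant and is attracted to a unique rest point $A$, whose eigenvalues have real part at most $-1/2$. The same argument gives $B$.

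**Step 2: Locating the other ICT sets.** Let $\mathcal K$ be an ICT set other than $\{A\}$ and $\{B\}$. It meets neither basin, since it would otherwise contain a proper attractor.

Each orbit in $\mathcal K$ is a fine orbit on $\mathbb R$, so it is always idle by Lemma A.3. Its latch is never high or low, since it would then enter $\mathcal U_B$ or $\mathcal U_A$. By Lemma A.4, $\mathcal K$ lies in the convex set
$$\mathcal W=\{w\text{ idle}:\ \ell^\uparrow\text{ is off},\ |w_{\ell^1}|\le\lambda,\ |w_{\ell^2}|\le\lambda\}.$$

Number the latch twins $1$ and $2$. On $\mathcal W$, the Jacobian of $w\mapsto G(x)$ has the form $J+J'$, with $\|J'\|\le2\lambda^3$. The matrix $J$ has one nonzero entry in the row of each latch player, and no others. These entries lie in columns $1,2$ and have modulus in $[1/(2\lambda),1/\lambda]$. In the twins' rows they are $J_{12},J_{21}>0$.

**Step 3: Uniqueness.** We show that a nonempty compact invariant set $\mathcal K\subset\mathcal W$ is a single point. The difference $\Delta$ of two orbits in $\mathcal K$ solves $\dot\Delta=(J+J'-I)\Delta$, with the matrices averaged over a segment.

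Let $X$ and $Y$ be the maxima of $\|\Delta\|$ and $\max\{|\Delta_1|,|\Delta_2|\}$ over $\mathcal K\times\mathcal K$. By invariance, a smooth function has zero derivative along the flow wherever it attains its maximum on this set. Applied to a coordinate attaining $X$, this gives $X\le Y/\lambda+2\lambda^3X$. Hence $X\le2Y/\lambda$ and $\|J'\Delta\|\le\lambda Y/2$.

At a maximum of $Q=\Delta_1\Delta_2$, put $y=\max\{|\Delta_1|,|\Delta_2|\}$. Then
$$0=\dot Q\ge\Big(\frac1{2\lambda}-1\Big)(\Delta_1^2+\Delta_2^2)-\lambda Yy\ge2y^2-\lambda Yy.$$
Thus $\max Q\le\lambda^2Y^2/4$.

After relabeling, some pair of points has $\Delta_1=Y$. There $\dot\Delta_1=0$, which forces $\Delta_2\ge\lambda Y/2$ and $Q\ge\lambda Y^2/2$. The two bounds give $Y=0$, and so $X=0$.

Applying this to the union of two ICT sets shows that there is at most one further ICT set, a point $S$. Limit sets of bounded orbits are ICT [12, Section 5], and two disjoint open basins cannot cover $\mathbb R^N$. So $S$ exists, and every orbit converges to $A$, $B$ or $S$.

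At $S$, the eigenvalues of $J$ are $0$ and $\pm\sqrt{J_{12}J_{21}}$. Its nonzero entries have comparable moduli, so its block triangular form gives a diagonalization whose sup-norm condition number is bounded by an absolute constant. By Gershgorin's theorem, adding $J'$ moves the eigenvalues by $O(\lambda^3)$. This proves the spectral claim. By Section 2.3, the three points are exactly the metastable components.

**Step 4: Costs.** By (1), a path that converges to a rest point can be made to end there at arbitrarily small extra cost. Lemma A.5 therefore gives
$$P(A,B)\le192\alpha^2/(\sigma^2\lambda).$$

The set of points converging to $S$ is not a neighborhood of $S$. Otherwise it would be open, and three disjoint open sets would cover $\mathbb R^N$. Hence $\min\{P(S,A),P(S,B)\}=0$.

Next, rest at $B$ for all negative times and apply a kick of size $\theta\in[0,4\beta]$ to $\xi'$. The path is a coarse orbit on which $\xi$ stays off. So $\mathsf a^\downarrow$ stays on and $\mathsf d_m$ stays off. For $\theta=4\beta$, the eraser is on for time $\tau$. The latch becomes low and stays low, and the path converges to $A$. For $\theta=0$ it stays at $B$, so for some intermediate $\theta$ it converges to $S$. Thus $P(B,A)$ and $P(B,S)$ are finite, and the triangle inequality makes all costs finite.

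Finally, consider any controlled path from $B$ with $\int\sum_ih_i^2\le\beta^2/50$. By Cauchy–Schwarz, its constant extension to the past is a $(\beta/10+\rho)$-orbit, hence medium. So $\xi'$ stays off and $\ell^\uparrow$ stays on, and the path reaches neither $A$ nor $S$. By (1),
$$\min\{P(B,A),P(B,S)\}\ge\beta^2/(100R^2\lambda).$$
Every tree directed toward $A$ or $S$ contains an edge out of $B$, whereas $E_B\le P(A,B)$. By (2), the energy gap is at least $\beta^2/(200R^2\lambda)$. ∎

## C Long-run distribution

We interpolate (REW) linearly, regard sequences as step functions of $t=\varepsilon n$, and round block lengths up to multiples of $\varepsilon$. Throughout, $N$ is large and $\eta\le c/\log N$, with $c$ small. The lemmas hold uniformly over starting states in the box.

**C.1. Noise estimates.**

**Lemma C.1.** *Let $\mu_n$, $n\le T/\varepsilon$, be predictable, with deterministic bounds $|\mu_{i,n}|\le\bar\mu_{i,n}\le\sigma^2/R$. For $r\ge8R\varepsilon$, put*
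$$\zeta(t)=\int_0^te^{u-t}(U-\mu)(u)\,du,\qquad \Phi=2N(T/\varepsilon+1)e^{-r^2/(8R^2\varepsilon)},$$
*and let $\mathcal E=\{\sup_{t\le T}\|\zeta(t)\|\le r\}$. If $\mu=0$, then $\mathbb P(\mathcal E)\ge1-\Phi$. In general, if $\Phi\le1/2$, then*
$$\mathbb P(\mathcal E)\ge\tfrac14\exp\Big(-\sigma^{-2}\sum\nolimits_{i,n}\bar\mu_{i,n}^2\Big).$$

*Proof.* Let $\mathbb Q$ have density $\Lambda=\prod_{i,n}(1+\mu_{i,n}U_{i,n}/\sigma^2)$. Under $\mathbb Q$, the conditional mean of $U_n$ is $\mu_n$. At a grid time, $\zeta_i$ is a sum of martingale differences with weights in $[0,\varepsilon]$ of total at most 1. Between grid times, it moves by at most $4R\varepsilon\le r/2$. The Azuma–Hoeffding inequality and a union bound give $\mathbb Q(\mathcal E)\ge1-\Phi$.

To conclude, use $\mathbb Q(\mathcal E)^2\le\mathbb P(\mathcal E)\,\mathbb E\Lambda^2$ and $\mathbb E\Lambda^2\le\prod_{i,n}(1+\bar\mu_{i,n}^2/\sigma^2)$. ∎

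The interpolated process satisfies $\dot w=G^0(x)-w+U$ up to an error $\rho+C\varepsilon$. Take $\mu=0$ and $r=\delta/4$. For each of our three tolerances, this gives
$$\mathbb P(w\text{ is not a }\delta\text{-orbit on }[0,T])\le2N(T/\varepsilon+1)e^{-\delta^2/(128R^2\varepsilon)}.\tag{5}$$

**C.2. The arbiter decides quickly.** The large factor $\kappa_{\mathsf a}$ ensures that feedback through the perturbation cannot stabilize the undecided arbiter.

**Lemma C.2.** *There is $T_2\le C(m+\log(1/\varepsilon))$ such that the process is idle at time $T_2$ with probability at least $p_0=\sigma^2/(16R^2)$.*

*Proof.* Number the arbiter twins $1$ and $2$. Let $\mathcal C$ be the convex set on which $|w_1|,|w_2|\le\lambda$ and $\xi,\mathsf b^\uparrow,\ell^\uparrow$ are off.

On $\mathcal C$, consider the Jacobian of $w\mapsto G(x)$. Each twin's row consists of an entry at least $1.5M/\lambda$ in the other twin's column, plus a remainder of $\ell^1$-norm at most 1. Every other row has $\ell^1$-norm at most $M/\lambda$.

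Take two states in $\mathcal C$ whose difference satisfies
$$\Delta_1,\Delta_2\ge0,\qquad\|\Delta\|\le\Sigma:=\Delta_1+\Delta_2.\tag{6}$$
After one step with the same noise,
$$\Delta_1'\ge(1-\varepsilon)\Delta_1+1.5\varepsilon M\Delta_2/\lambda-\varepsilon\Sigma\ge0,$$
and symmetrically for $\Delta_2'$. Hence $\Sigma'\ge(1+\varepsilon M/\lambda)\Sigma\ge|\Delta_j'|$ for $j\ne1,2$. So (6) is preserved, and $\Sigma$ grows by a factor of at least $e^\varepsilon$.

Now fix all noise variables except $U_{1,0}$. Two values of $U_{1,0}$ that differ by more than $\sigma$ produce a difference satisfying (6), with $\Sigma>\varepsilon\sigma$. Since $\Sigma\le4\lambda$ on $\mathcal C$, the two trajectories cannot both stay in $\mathcal C$ for time $T'=\log(4/(\sigma\varepsilon))+1$. The values for which the trajectory stays thus lie in an interval $V$ of length $\sigma$.

For independent copies $U,U'$, the identity $\mathbb E(U-U')^2=2\sigma^2$ gives
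$$\sigma^2/(4R^2)\le\mathbb P(|U-U'|>\sigma)\le2\,\mathbb P(U\notin V).$$
So, from any state, the probability of staying in $\mathcal C$ for time $T'$ is at most $1-2p_0$.

Take $T_2=t_{\rm w}+T'+5+Cm$, with $Cm$ as in Lemma A.3(a). If the path is fine and is not idle at $T_2$, it is undecided on $[t_{\rm w},t_{\rm w}+T'+5]$. By Lemma A.4, it then lies in $\mathcal C$ on $[t_{\rm w},t_{\rm w}+T'+2]$. By (5), the path fails to be fine with probability at most $p_0$. ∎

**C.3. Moving the latch.**

**Lemma C.3.** *(a) With probability at least $e^{-K\beta^2/\varepsilon}$, the eraser is on throughout an interval of length $\tau$ within the first $C$ time units.*

*(b) If $\varepsilon\le2^{-3m}$, then $\ell^\uparrow$ is on at time $T_1$ with probability at least $e^{-K\alpha^2/\varepsilon}$.*

*Proof.* (a) Apply Lemma C.1 with $r=\beta/10$, taking for $\mu$ a kick of size $4\beta$ on $\xi'$ that starts at a large constant time $t_0$. On $\mathcal E$, during the kick, $w_{\xi'}$ is within $\beta/2$ of $-\beta+4\beta(1-e^{t_0-t})$. So $\xi'$ is on during $[t_0+1,t_0+12]$. The bound follows from $\sum\bar\mu^2\le208\beta^2/\varepsilon$.

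(b) Let $h$ and $w^h$ be the control and path of Lemma A.5. Put $D=w-w^h$ and $r=2^{-m}$. Set
$$\mu_n=h(\varepsilon n)+F(w^h(\varepsilon n))-F(w_n)-D(\varepsilon n)$$
until $\|D(\varepsilon n)\|$ first exceeds $2r$, and $\mu_n=0$ from then on. We may take $\bar\mu_{i,n}=|h_i(\varepsilon n)|+Cr\le\sigma^2/R$. For large $N$,
$$\sum\bar\mu^2\le(416\alpha^2+CNr^2T_1)/\varepsilon\le450\alpha^2/\varepsilon.$$
Also $\Phi\le1/2$, because $r^2/\varepsilon\ge\varepsilon^{-1/3}$ and $N,T_1\le C\varepsilon^{-1/3}$.

Before stopping, $\dot D=-D+U-\mu+O(\varepsilon)$, apart from a bounded error during the two steps in which $h$ jumps. Hence $\|D\|\le\|\zeta\|+C\varepsilon\le2r$ on $\mathcal E$, so stopping never occurs on this event. Then $w_{\ell^\uparrow}(T_1)\ge0.4-2r\ge\alpha/2$, and Lemma C.1 gives the bound. ∎

**C.4. Proofs of the selection results.**

*Proof of Theorem 2.* Let $(\theta,\delta)=(\beta,1/40)$ in case (a), and $(\theta,\delta)=(\alpha,\beta/8)$ in case (b). In case (b), we have $\varepsilon\le2^{-3m}$ and $T_1\le C/\varepsilon$. Put
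$$T_*=e^{2K\theta^2/\varepsilon},\qquad T_3=(\lceil\varepsilon^{-2}\rceil+1)T_2.$$
By taking $c$ small, we can absorb any fixed polynomial in $N$ and $1/\varepsilon$ into the exponentials below.

Take $t=\varepsilon n$ large enough that the process is in the box on $I=[t-T_*,t]$. Consider three events.

1. *The path is a $\delta$-orbit on $I$, and is fine on $[t-3T_3,t]$.* By (2) and (5), this fails with probability at most $e^{-c'/\varepsilon}$, for some $c'>0$ independent of $N$.
2. *Every subinterval of $I$ of length $T_3$ contains an idle time.* Split $I$ into blocks of length $T_2$. By Lemma C.2 and the Markov property, this fails with probability at most $T_*(1-p_0)^{\varepsilon^{-2}}$.
3. *The event in the corresponding part of Lemma C.3 occurs in the middle third of $I$.* There is room for at least $e^{3K\theta^2/(2\varepsilon)}$ successive attempts. So this fails with probability at most $\exp(-e^{K\theta^2/(2\varepsilon)})$.

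All three hold with probability at least $1-e^{-c/\eta}$, and we work on their intersection. There is an idle time in $[t-2T_3,t-T_3]$, so $w(t)$ is idle by Lemma A.3(a). It remains to determine the latch.

In case (a), $T_3\le CN2^{N/25}\le2^m$ for large $N$. Each time in the last two thirds of $I$ is preceded, within $T_3$, by an idle time, at which $\mathsf c_m$ is on. That idle time is more than $7(m+1)$ after warm-up. By Lemma A.2(c), $\mathsf d_m$ is off throughout the last two thirds of $I$. Event 3 makes the latch low, and (R2) keeps it pushed down until $t$. Hence $w(t)\in\mathcal U_A$.

In case (b), the path is medium, so $\xi'$ is off after warm-up. Event 3 makes the latch high, and (R3) keeps it pushed up until $t$. Hence $w(t)\in\mathcal U_B$. ∎

*Proof of Theorem 3.* Extend the path to negative times by the constant $A$, and let $t=\varepsilon n$.

Suppose first that $\eta\ge2^{-N/50}$. If $t\ge T_*$, the preceding proof applies. If $t<T_*$, the same estimates show that, with probability at least $1-e^{-c/\eta}$, events 1 and 2 hold with $I$ replaced by $(-\infty,t]$. Then $w(t)$ is idle and $\mathsf d_m$ is always off. The latch starts low and stays pushed down, so $w(t)\in\mathcal U_A$.

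Suppose now that $\eta<2^{-N/50}$. Then $\log n\le2^{N/51}=o(1/\eta)$. By (5), the path is fine on $(-\infty,t]$ with probability at least $1-e^{-c/\eta}$. On this event it is always idle, by Lemma A.3(a). The latch again stays pushed down, so $w(t)\in\mathcal U_A$. ∎
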